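# Optimal Fourier sampling for total variation image reconstruction, with and without adaptivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how many Fourier samples are needed to reconstruct an image of bounded total variation (TV), optimizing over all sampling patterns and all decoders. The image is square, has $N$ pixels and a side that is a power of two, and its TV is at most a known number $V$. We require an $\ell_2$ error of at most $V/\sqrt K$ with probability $2/3$ for each image, where $K$ and $N/K$ exceed an absolute constant. Without noise, the least number of samples has order $K\log^2(N/K)$ if the frequencies are chosen in advance, even at random. It has order $K\log(N/K)$ if the random choices may depend on earlier samples. Gaussian noise of known variance adds the same explicit term to both. For noise-free data and $K\le N^{1-\gamma}$ with $\gamma>0$ fixed, the same orders hold when the gradient has $K$ further entries of arbitrary size. In that range, plain TV minimization with an inverse-square sampling density is within a factor $O(\log^2(K\log N))$ of the nonadaptive optimum.**

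***Index Terms*—compressive sensing, MRI, total variation, partial Fourier data, adaptive sampling, sample complexity.**

## I. Introduction

Consider an unknown real image $u$ on a periodic $n\times n$ grid, with $n=2^J$ and $N=n^2$. A *sample* at the frequency $\xi$ is the number

$$\hat u(\xi)+\sigma\omega, \tag{1}$$

where $\hat u$ is the unitary discrete Fourier transform, $\sigma\ge0$, and $\omega$ is a standard complex Gaussian variable. A frequency may be sampled repeatedly, with independent noise each time. This is the usual idealization of magnetic resonance imaging (MRI), where the number of samples stands for the scan time.

Yang, Zhang and Yin [1] reconstruct $u$ from such data by minimizing a sum of total variation, a wavelet $\ell_1$ norm and a least squares term, using shrinkages and fast Fourier transforms (FFTs). Their purpose is to shorten scans. They take the sensing matrix to be nonadaptive, and recall that $O(K\log N)$ random Fourier coefficients determine a $K$-sparse vector [2]. This count leaves two questions open. How many samples does an image need when its gradient is only compressible? And is anything lost by fixing the frequencies in advance? This paper answers both.

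### A. Fourier encoders for images

Let $D_xu\in\mathbb R^2$ be the forward difference of $u$ at the pixel $x$, and let $\mathrm{TV}(u)=\sum_x\|D_xu\|$. Let $\mathrm{TV}_K(u)$ be the same sum without its $K$ largest terms. Since the work of Needell and Ward [4], the standard goal for a reconstruction $\tilde u$ from noise-free data has been

$$\|\tilde u-u\|\le C\,\mathrm{TV}_K(u)/\sqrt K. \tag{2}$$

In practice, low frequencies are sampled more densely than high ones [3]. Krahmer and Ward [5] justified this by proving (2) for TV minimization, for all images at once, with $O(K\log^3K\log^5N)$ samples from an inverse-square density. Adcock, Dexter and Xu [7] lowered the count to $O(K\log^2K\log^4N)$ and showed that this density optimizes their sufficient condition. Poon [6] needs only $O(K\log N)$ samples for each fixed image, but her error bound exceeds (2) by several logarithmic factors.

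These are all sufficient conditions. We know of no earlier lower bound for (2) that separates Fourier sampling from the general order $K\log(N/K)$. It is also well documented that the best pattern depends on how the image is spread over the scales [8]. This suggests choosing the pattern during the scan, but it does not show that doing so improves the worst case.

### B. The sampling problem and its solution

A *scheme* takes at most $m$ samples and returns an image $\tilde u$. It may use random choices, and it knows $K$, $V>0$ and $\sigma$. It is *nonadaptive* if its frequencies are drawn independently of the data. In an *adaptive* scheme, each frequency may depend on the earlier samples. We call a scheme *successful* if

$$\Pr\big\{\|\tilde u-u\|\le V/\sqrt K\big\}\ge 2/3\quad\text{for every }u\text{ with }\mathrm{TV}(u)\le V. \tag{3}$$

Let $m_{\rm non}$ and $m_{\rm ad}$ be the least $m$ for which a successful nonadaptive, respectively adaptive, scheme exists. Put $\nu=N\sigma^2/V^2$. Our main result is that, for an absolute constant $K_0$ and all $K_0\le K\le N/K_0$,

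$$m_{\rm non}\asymp K\log^2(N/K)+\nu K^2\log(N/K), \tag{4}$$

$$m_{\rm ad}\asymp K\log(N/K)+\nu K^2\log(N/K). \tag{5}$$

Guarantee (2) implies (3) with $K/C^2$ in place of $K$. Hence no fixed or random Fourier pattern attains (2) with $O(K\log(N/K))$ samples as $N/K\to\infty$, whatever the decoder. Adaptivity removes the extra logarithm, and it can gain no more than that.

For $\sigma=0$, we extend the upper bounds to all images with $\mathrm{TV}_K(u)\le V$, with $\log N$ in place of $\log(N/K)$. We also show that TV minimization attains (2) for all images with $O(K\log^2N\log^2(K\log N))$ samples.

The two logarithms in (4) have different origins. The features of an image may lie in any of about $\log(N/K)$ octaves of frequency. Locating $K$ features in one octave takes up to $K\log(N/K)$ samples, and a nonadaptive scheme must pay for this in every octave. Finding out how much an octave still contains takes only about $K$ samples.

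### C. Related ideas

For sparse vectors, adaptive Fourier sampling gains at most a doubly logarithmic factor when $K\le N^{1-\gamma}$ [9], [10]. See [20] for its limitations under noise. The closest precedent for the gap between (4) and (5) is due to Cevher, Kapralov, Scarlett and Zandieh [11], who prove a gap for block-sparse signals by sampling according to estimated energies. Heinrich [12] allocates samples by estimated block norms in randomized integration.

Several of our tools are borrowed. The nonadaptive lower bound applies the geometric layering of Do Ba, Indyk, Price and Woodruff [13] in each octave, with a Gaussian channel estimate as in [14]. Medians of backprojections with a decreasing threshold are used for sparse vectors in [10], [15]. Choosing a sample size from a pilot sample goes back to Stein [19].

Lemma 3.1 is a version of the improved Sobolev inequality of [16], proved by the truncation method of Ledoux [17]. Such inequalities were applied to multiscale TV estimators in [18]. The noise term in (4) and (5) corresponds to the denoising lower bound of [21].

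### D. Notation

We write $\|\cdot\|=\|\cdot\|_2$, $e(t)=\exp(2\pi\mathrm it)$ and $\hat u(\xi)=n^{-1}\sum_xu(x)e(-\xi\cdot x/n)$. Frequencies are integer points of $(-n/2,n/2]^2$, and $|\xi|=\max(|\xi_1|,|\xi_2|)$. The difference operators in the two directions are $D^{(1)}$ and $D^{(2)}$. We put $\|Dh\|_1=\|D^{(1)}h\|_1+\|D^{(2)}h\|_1$, so that $\mathrm{TV}(h)\le\|Dh\|_1\le\sqrt2\,\mathrm{TV}(h)$.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve absolute constants only. Throughout, $K_0\le K\le N/K_0$ with $K_0$ sufficiently large.

### E. Organization

Section II describes an algorithm with two rules for allocating samples. Section III proves the upper bounds. Section IV gives the lower bounds and compares them with TV minimization, and Section V concludes. Three longer proofs are in the appendices.

## II. Basic algorithm and sample allocation

The algorithm works in stages. Each stage estimates local averages of the current residual at several scales and then solves a convex TV problem.

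### A. Smoothing operators

For an integer $1\le r\le n/2$, let $w_r(k)=(1-|k|/r)_+$. The Fejér kernel on $\mathbb Z_n$ is

$$F_r(x)=\sum_kw_r(k)e(kx/n)=\frac1r\Big|\sum_{k=0}^{r-1}e(kx/n)\Big|^2.$$

Representing $x$ with $|x|\le n/2$, we have

$$\sum_xF_r=n,\qquad \sum_xF_r^2\ge\frac{2nr}3,\qquad 0\le F_r(x)\le\min\Big\{r,\frac{n^2}{4rx^2}\Big\}. \tag{6}$$

For $1\le j<J$, let $P_j$ be convolution with $F_r(x_1)^2F_r(x_2)^2$, where $r=2^{j-1}$, normalized to have sum one. Let $P_J$ be the identity. The Fourier multiplier $p_j$ of $P_j$ satisfies $|p_j|\le1$ and vanishes for $|\xi|\ge2^j$.

By (6), $\sum_x|x|F_r(x)^2\lesssim n^2$, so the kernel of $P_j$ has first moment $O(n2^{-j})$. A translation by $y$ changes $h$ by at most $(|y_1|+|y_2|)\mathrm{TV}(h)$ in $\ell_1$. Therefore

$$\|h-P_jh\|_1\lesssim n2^{-j}\,\mathrm{TV}(h). \tag{7}$$

### B. A multistage algorithm

Stage $q$, where $1\le q\le J$, starts from an image $u_{q-1}$ with residual $h=u-u_{q-1}$. Its parameters are

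$$\theta=4^{-q}V,\qquad \eta=\theta/200,\qquad t_j=2^j\theta/n,\qquad G=2(J-q)+9.$$

It partitions the frequencies into the blocks

$$B_q=\{|\xi|<2^q\},\qquad B_i=\{2^{i-1}\le|\xi|<2^i\}\quad(q<i\le J).$$

A *probe* of $B_i$ draws $\xi$ uniformly from $B_i$, takes a sample there, subtracts $\hat u_{q-1}(\xi)$, and records

$$Y=|B_i|^{1/2}\big(\hat h(\xi)+\sigma\omega\big).$$

The energies $R_i=\mathbb E|Y|^2$ satisfy

$$R_i=\sum_{\xi\in B_i}|\hat h(\xi)|^2+\sigma^2|B_i|,\qquad \sum_iR_i=\|h\|^2+\sigma^2N. \tag{8}$$

Given $s_i$ probes of each $B_i$, we estimate $P_jh(x)$, for $q\le j\le J$, by

$$\operatorname{Re}\sum_{i=q}^j\frac{|B_i|^{1/2}}n\operatorname{avg}_i\big[p_j(\xi)e(\xi\cdot x/n)Y\big]. \tag{9}$$

Here $\operatorname{avg}_i$ is the average over the probes of $B_i$, and it is zero if $s_i=0$. From estimates $f_j$ of $P_ju$, the next image is obtained by solving

$$\min_v\ \theta\,\mathrm{TV}(v)+\mathcal L(v),\qquad \mathcal L(v)=\sum_{j=q}^J\big\|(|P_jv-f_j|-t_j)_+\big\|^2. \tag{10}$$

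The term $j=J$ makes this convex problem coercive, so it has a minimizer.

**Algorithm 1:** Input $K,V,\sigma$. Let $u_0$ be the constant image for which $\hat u_0(0)$ is the real part of the average of $1+\lfloor\sigma^2/V^2\rfloor$ samples at $\xi=0$.

**For** $q=1,\dots,Q$, **Do**

1) Choose $s_q,\dots,s_J$ by Rule N or Rule A below.
2) From fresh probes, form $G$ independent copies of (9). Let $f_j$ be their pixelwise median plus $P_ju_{q-1}$.
3) Let $u_q$ be the minimizer of (10) of least norm.

**End Do**

The output is $\tilde u=u_Q$.

We note that $\mathcal L(v)$ is the minimum of $\sum_j\|P_jv-f_j-z_j\|^2$ over $\|z_j\|_\infty\le t_j$. The splitting of [1] therefore applies to (10), with subproblems solved by shrinkage, clipping and FFTs. Our analysis is for exact minimizers.

### C. Two allocation rules

Let $C_1$ be the constant of Lemma 3.1 below. The discrete Sobolev inequality states that $\|h\|\lesssim\mathrm{TV}(h)$ when $h$ has mean zero; see, e.g., [4]. So we can fix an absolute constant $C_2\ge\max\{1,8C_1\}$ with $\mathbb E\|u-u_0\|^2\le C_2V^2$ whenever $\mathrm{TV}(u)\le V$.

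Let $Q$ be the least integer with $4^Q\ge30C_2K$. Then $Q\le J$ because $K_0$ is large. Put

$$\Delta_q=C_2V^24^{1-q},\qquad \beta_q=60\cdot2^{Q-q}.$$

**Rule N (nonadaptive).** Take $s_i=\lceil(\beta_q\Delta_q+\sigma^2|B_i|)/\eta^2\rceil$.

**Rule A (adaptive).** Take $M=\lceil4\beta_q(\Delta_q+\sigma^2N)/\eta^2\rceil$ pilot probes of each block. If $\bar R$ is the average of $|Y|^2$ over the pilot probes of a block, give that block the size

$$s=\begin{cases}0,&2\bar R\le\eta^2,\\ \lceil2\bar R/\eta^2\rceil,&\text{otherwise.}\end{cases} \tag{11}$$

Under Rule N, all frequencies can be drawn before any sample is seen. Under Rule A, the data determine only how many frequencies are drawn from each block.

## III. Error analysis

The first lemma bounds an image by its variation and its local averages.

**Lemma 3.1:** There is an absolute constant $C_1$ such that, for every image $h$, every $\theta>0$ and $1\le q\le J$, with $t_j=2^j\theta/n$,

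$$\|h\|^2\le C_1\big(\theta\,\mathrm{TV}(h)+4^q\theta^2+H(h)\big),\qquad H(h)=\sum_{j=q}^J\big\|(|P_jh|-2t_j)_+\big\|^2.$$

The proof is in Appendix A.

A pilot may badly underestimate $R_i$, since the residual may be concentrated on a few frequencies. The next lemma shows that the resulting size is still likely to suffice.

Let $(\xi,Y)$ be any random pair with $R=\mathbb E|Y|^2<\infty$, and let $\eta>0$. Call an integer $s\ge0$ *adequate* if, for every function $b$ with $|b|\le1$, the average of $b(\xi)Y$ over $s$ independent copies differs from $\mathbb E[b(\xi)Y]$ by at most $3\eta$ in expected absolute value. An empty average is zero.

**Lemma 3.2:** Every integer $s\ge\max\{1,R/\eta^2\}$ is adequate. If $s$ is given by (11) from $M$ independent copies of $Y$, then

$$\mathbb Es\le4R/\eta^2,\qquad \Pr\{s\text{ is not adequate}\}\le4R/(M\eta^2).$$

*Proof.* For real $s\ge1$, let $\Gamma(s)=\mathbb E\min\{|Y|^2/s,\ \eta|Y|\}$. This function is continuous, nonincreasing and at most $R/s$.

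Suppose $\Gamma(s)\le\eta^2$ for an integer $s\ge1$. Write $Y=Y'+Y''$ with $Y'=Y\mathbf 1_{|Y|\le\eta s}$. Then $\mathbb E|Y'|^2\le\eta^2s$ and $\mathbb E|Y''|\le\eta$. The expected error of the average is at most $\eta$ for $bY'$, by its variance, and at most $2\eta$ for $bY''$. So $s$ is adequate, which proves the first assertion.

The bound on $\mathbb Es$ holds because (11) gives $s\le4\bar R/\eta^2$.

If $\Gamma(1)\le\eta^2$, every $s\ge1$ is adequate. So is $s=0$, because the same splitting gives $\mathbb E|Y|\le2\eta$.

Otherwise $\Gamma(s_*)=\eta^2$ for some $s_*>1$. The variable $Z=\min\{|Y|^2/s_*,\eta|Y|\}$ has mean $\eta^2$ and second moment at most $\eta^2R$. By Chebyshev's inequality, its pilot average is at least $\eta^2/2$, except with probability $4R/(M\eta^2)$. In that case $2\bar R/\eta^2\ge s_*>1$. Hence $s\ge s_*$, and $s$ is adequate. ∎

The failure probability is linear in $R$. By (8), a union bound over the blocks therefore costs nothing.

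**Lemma 3.3:** Let $\mathrm{TV}(u)\le V$. Condition on everything before step 2 of stage $q$, and suppose that all the sizes $s_i$ are adequate. Then $\mathbb E\|u-u_q\|^2\le C_2V^24^{-q}$.

*Proof.* Replacing each average in (9) by the expectation of one probe gives $P_jh(x)$. Since $|B_i|^{1/2}\le2^{i+1}$, the expected absolute error of (9) is at most $3\eta2^{j+2}/n\le t_j/16$.

If the median of $G$ copies has error above $yt_j$, then more than half of the copies do. So for $y\ge1$,

$$\Pr\{|f_j(x)-P_ju(x)|>yt_j\}\le2^G(16y)^{-G/2}\le2^{-G}y^{-4}.$$

Integration gives $\mathbb E(|f_j(x)-P_ju(x)|-t_j)_+^2\le2^{-G}t_j^2/3$. As $\sum_jt_j^2\le4\theta^2/3$, we obtain

$$\mathbb E\mathcal L(u)\le N2^{-G}\theta^2\le4^q\theta^2=\theta V.$$

Put $h'=u-u_q$. By the triangle inequality, $H(h')\le2\mathcal L(u)+2\mathcal L(u_q)$. By minimality, $\theta\,\mathrm{TV}(u_q)+\mathcal L(u_q)\le\theta V+\mathcal L(u)$. Hence

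$$\theta\,\mathrm{TV}(h')+H(h')\le3\theta V+4\mathcal L(u).$$

Lemma 3.1 now gives $\mathbb E\|h'\|^2\le8C_1\theta V$. ∎

**Theorem 3.4:** Let $K_0\le K\le N/K_0$, $\sigma\ge0$ and $L=\log(N/K)$. For every $u$ with $\mathrm{TV}(u)\le V$, each of the following schemes satisfies $\|\tilde u-u\|\le V/\sqrt K$ with probability at least $9/10$:

1) Algorithm 1 with Rule N, which takes $O(KL^2+\nu K^2L)$ samples;
2) Algorithm 1 with Rule A, stopped with output $0$ if it would exceed $C(KL+\nu K^2L)$ samples.

*Proof.* First ignore the stopping rule. Let $\mathcal G_q$ be the event that all sizes in stages $1,\dots,q$ are adequate. By Lemma 3.3 and the choice of $C_2$,

$$\mathbb E\big[\|u-u_{q-1}\|^2\,\mathbf 1_{\mathcal G_{q-1}}\big]\le\Delta_q,\qquad 1\le q\le Q+1. \tag{12}$$

We claim that $\Pr(\mathcal G_{q-1}\setminus\mathcal G_q)\le1/\beta_q$. Under Rule N, all sizes are adequate when $\|h\|^2\le\beta_q\Delta_q$, so the claim follows from (12) and Markov's inequality. Under Rule A, it follows by summing Lemma 3.2 over the blocks and using (8) and (12).

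Thus $\mathcal G_Q$ fails with probability at most $1/30$. By (12) with $q=Q+1$, the probability that $\mathcal G_Q$ holds and $\|u-u_Q\|^2>V^2/K$ is also at most $1/30$.

It remains to count the samples. The initialization takes at most $1+\nu$. Put $L_q=J-q+1$. Stage $q$ has $L_q$ blocks, and

$$G\lesssim L_q,\qquad \Delta_q/\eta^2\asymp4^q,\qquad \sigma^2N/\eta^2\asymp\nu16^q.$$

Under Rule N, the stage takes

$$O\big(L_q^2\,2^{Q+q}+L_q\,\nu16^q\big) \tag{13}$$

samples. Since $L_q\le L_Q(1+Q-q)$, $L_Q\lesssim L$ and $4^Q\asymp K$, summing over $q$ proves 1).

Under Rule A, the pilots of stage $q$ take $O(L_q2^{Q-q}(4^q+\nu16^q))$ samples. By Lemma 3.2, (8) and (12), the cost of step 2, multiplied by $\mathbf 1_{\mathcal G_{q-1}}$, has expectation $O(L_q(4^q+\nu16^q))$. Both bounds sum to $O(KL+\nu K^2L)$. For large $C$, the probability that $\mathcal G_Q$ holds and the algorithm is stopped is at most $1/30$. This proves 2). ∎

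Little adaptivity is needed. By (13), Rule N can be used in all but the last $\lceil\log_2L_Q\rceil$ stages without changing the order in 2). The frequencies are then requested in $O(\log\log(N/K))$ batches.

Next we allow $K$ gradient entries of arbitrary size.

**Theorem 3.5:** Let $\sigma=0$, and let $K$ and $V>0$ be given. There is a nonadaptive scheme with $O(K\log^2N)$ samples, and an adaptive scheme with $O(K\log N)$ samples, such that

$$\Pr\{\|\tilde u-u\|\le V/\sqrt K\}\ge2/3\quad\text{for every }u\text{ with }\mathrm{TV}_K(u)\le V.$$

The proof is in Appendix B.

## IV. Lower bounds and comparison

A scheme with noise-free samples can add the noise itself. Lower bounds for $\sigma=0$ therefore hold for every $\sigma$.

### A. Band-limited test images

Let $r\le n/8$ be a power of two. For a complex array $a=(a_z)_{z\in\mathbb Z_r^2}$, define

$$\Phi_ra=\operatorname{Re}\sum_za_z\,\varphi(\cdot-nz/r),\qquad \varphi(x)=\frac{e(2rx_1/n)F_r(x_1)F_r(x_2)}{rn}.$$

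Write $A(\xi)=\sum_za_ze(-\xi\cdot z/r)$.

**Lemma 4.1:** We have

$$\mathrm{TV}(\Phi_ra)\le38\|a\|_1,\qquad \|a\|^2/8\le\|\Phi_ra\|^2\le\|a\|^2.$$

The Fourier transform of $\Phi_ra$ vanishes at $\xi$ unless $r<|\xi|<3r$ and one of $A(\xi)$, $A(-\xi)$ is nonzero.

*Proof.* Write $F_r=|g|^2/r$ with $g(x)=\sum_{k=0}^{r-1}e(kx/n)$. Parseval's identity gives $\|g\|^2=nr$ and $\|g(\cdot+1)-g\|\le(2\pi r/n)\|g\|$. By the Cauchy–Schwarz inequality, $\|F_r(\cdot+1)-F_r\|_1\le4\pi r$. Together with (6), this gives $\|D^{(1)}\varphi\|_1\le8\pi$ and $\|D^{(2)}\varphi\|_1\le4\pi$. The TV bound follows, since $12\pi<38$.

Before the real part is taken, the sum has Fourier transform

$$r^{-1}w_r(\xi_1-2r)\,w_r(\xi_2)\,A(\xi).$$

This proves the last assertion. The function $A$ is $r$-periodic, the sum of $|A|^2$ over a period is $r^2\|a\|^2$, and $\sum_lw_r(k+lr)^2\in[1/2,1]$. So the complex sum has squared norm between $\|a\|^2/4$ and $\|a\|^2$. Its spectrum is disjoint from the reflected spectrum, so taking the real part halves the squared norm. ∎

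The constants in Lemma 4.1 do not depend on $r$. Thus the TV ball contains a copy of an $\ell_1$ ball of the same radius in every octave, and samples from the other octaves do not see it.

### B. Nonadaptive and adaptive schemes

**Theorem 4.2:** Let $K_0\le K\le N/K_0$, and consider a successful nonadaptive scheme. For every power of two $r$ with $\sqrt K\le r\le n/8$, the expected number $m_r$ of its samples in the band $r<|\xi|<3r$ satisfies

$$m_r\ge cK\log(2r^2/K).$$

Consequently, $m_{\rm non}\gtrsim K\log^2(N/K)$.

The proof is in Appendix C. The theorem also constrains the shape of a pattern: its average density in the band at radius $r$ must be at least of order $Kr^{-2}\log(2r^2/K)$.

**Theorem 4.3:** Let $K_0\le K\le N/K_0$. Then

$$m_{\rm ad}\gtrsim K\log(N/K)\qquad\text{and}\qquad m_{\rm ad}\gtrsim\nu K^2\log(N/K).$$

*Proof.* Consider a successful scheme with at most $m$ samples. Let $t$ be the largest power of two not exceeding $\sqrt K/220$. For each power of four $r\in[\sqrt K,n/8]$ and each $\zeta\in\mathbb Z_t^2$, let $u_{r,\zeta}=\Phi_ra$, where

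$$a_{(r/t)y}=\frac V{38t^2}\,e(\zeta\cdot y/t)\quad(y\in\mathbb Z_t^2)$$

and the other entries of $a$ are zero. By Lemma 4.1, $\mathrm{TV}(u_{r,\zeta})\le V$ and $\|u_{r,\zeta}\|>2V/\sqrt K$.

Here $A(\xi)=0$ unless $\xi\equiv\zeta\pmod t$, and the bands for different $r$ are disjoint. So each frequency lies in the spectrum of at most two members of this family. The family has $S\gtrsim K\log(N/K)$ members.

Run the scheme on the zero image and on a uniformly random member, with the same random choices and the same noise. The runs coincide unless the first run samples a frequency in the spectrum of that member. This has probability at most $2m/S$. If the runs coincide, they cannot both have error at most $V/\sqrt K$. By (3), both do with probability at least $1/3$. Hence $m\ge S/6$, which is the first bound.

For the second bound, let $\sigma>0$, $k=\lfloor K/128\rfloor$ and $\alpha=V/(4k)$. Fix $k$ disjoint groups of $b=\lfloor N/k\rfloor$ pixels. Let $u$ equal $\alpha$ at one uniformly random pixel of each group, chosen independently, and zero elsewhere. Then $\mathrm{TV}(u)\le V$.

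Guess each position as the pixel of its group at which $\tilde u$ is largest. A wrong guess contributes at least $\alpha^2/2$ to the squared error. So when $\|\tilde u-u\|^2\le V^2/K$, at most $32k^2/K\le k/4$ guesses are wrong. It follows that some position is guessed correctly with probability at least $1/2$.

By Fano's inequality, the mutual information between this position and the record of the run, given the other positions, is at least $\frac12\log b-\log2\ge\frac14\log b$.

On the other hand, deleting this spike changes the mean of every sample by exactly $\alpha/n$ in modulus, whatever its frequency. By the chain rule, the Kullback–Leibler divergence of the run from the run without this spike is at most $m\alpha^2/(N\sigma^2)$. The latter run does not depend on the position, so this also bounds the mutual information. Hence $m\ge4\nu k^2\log b$. ∎

**Corollary 4.4:** Relations (4) and (5) hold for $K_0\le K\le N/K_0$ and all $\sigma\ge0$. If also $\sigma=0$ and $K\le N^{1-\gamma}$, they remain true when $\mathrm{TV}(u)$ is replaced by $\mathrm{TV}_K(u)$ in (3), with constants depending on $\gamma>0$.

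*Proof.* Combine Theorems 3.4, 3.5, 4.2 and 4.3, using $m_{\rm ad}\le m_{\rm non}$ and $\mathrm{TV}_K\le\mathrm{TV}$. ∎

The saving needs randomness as well as adaptivity, by a classical argument [24]. Let $\sigma=0$, and let $\Omega$ be the set of frequencies that a successful deterministic scheme samples on the zero image. If $\mathrm{TV}(h)\le V$ and $\hat h$ vanishes on $\Omega$, the scheme cannot distinguish $h$ from $-h$, so $\|h\|\le V/\sqrt K$.

Now sample $\Omega$ nonadaptively and return any consistent image of variation at most $V$. The error is at most $2V/\sqrt K$. For $K\ge4K_0$, Theorem 4.2 therefore gives $|\Omega|\gtrsim K\log^2(N/K)$.

### C. Comparison with TV minimization

We now consider the model of [1] with the wavelet term omitted and the data fitted exactly:

$$\min_v\{\mathrm{TV}(v):\ \hat v=\hat u\text{ on }\Omega\}. \tag{14}$$

**Theorem 4.5:** Let $\Omega$ consist of $0$ and $m\ge CK\log^2N\log^2(K\log N)$ independent frequencies with law $\pi(\xi)\propto|\xi|^{-2}$, $\xi\ne0$. With probability at least $1-1/N$, for every $u$, every solution $\tilde u$ of (14) satisfies $\|\tilde u-u\|\le\mathrm{TV}_K(u)/\sqrt K$.

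*Proof.* We use the following case of [22, Theorem 1.1]. Let $X_1,\dots,X_m$ be independent copies of a vector $X\in\mathbb C^d$ with entries bounded by $B\ge1$. Let $T$ be a set of vectors $f$ with $\|f\|_1\le\sqrt s$ and $\mathbb E|\langle f,X\rangle|^2=1$. If $m\ge CB^2s\log(2d)\log^2(2B^2s)$, then $m^{-1}\sum_l|\langle f,X_l\rangle|^2\ge1/2$ on $T$ with probability at least $1-2\exp(-cm/(B^2s))$.

For $\xi\ne0$, choose a coordinate $l$ with $|\xi_l|=|\xi|$. Then

$$\hat h(\xi)=\widehat{D^{(l)}h}(\xi)\big/\big(e(\xi_l/n)-1\big).$$

This is a linear functional of $Dh$ with coefficients $O(1/|\xi|)$. Since $\sum_{\xi\ne0}|\xi|^{-2}\lesssim\log N$, we can write $\hat h(\xi)/\sqrt{\pi(\xi)}=\langle Dh,X\rangle$ with $B^2\lesssim\log N$. For $h$ of mean zero, $\mathbb E|\langle Dh,X\rangle|^2=\|h\|^2$.

Apply the cited result with $s=256K$. With the stated probability, every $h$ whose transform vanishes on $\Omega$ satisfies

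$$\|h\|\le\|Dh\|_1/\sqrt{256K}\le\mathrm{TV}(h)/\sqrt{128K}.$$

Take $h=\tilde u-u$, and let $S$ be the set of $K$ pixels omitted in $\mathrm{TV}_K(u)$. Then

$$\sum_{x\in S}\|D_xh\|\le\sqrt{8K}\,\|h\|\le\mathrm{TV}(h)/4.$$

Minimality gives $\mathrm{TV}(h)\le2\sum_{x\in S}\|D_xh\|+2\,\mathrm{TV}_K(u)$. Hence $\mathrm{TV}(h)\le4\,\mathrm{TV}_K(u)$, and the claim follows. ∎

For noise-free data and $K\ge\log N$, this saves a factor $\log^2N$ over the count in [7]. For $K\le N^{1-\gamma}$, Theorem 4.2 shows that the remaining factor $K\log^2N$ cannot be reduced.

## V. Conclusion

We have found the order of the number of Fourier samples needed for images of bounded variation, at every noise level. A pattern fixed in advance must be ready to locate all the features in every octave. An algorithm that measures the residual energy of each octave avoids this cost, and its sample count is optimal among all schemes. The gain is a factor of order $\log(N/K)$ when $\nu K\lesssim1$, and it disappears when $\nu K\gtrsim\log(N/K)$.

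The optimal schemes use a known bound $V$ and succeed with constant probability for each image. They choose individual frequencies, so they do not respect the trajectory constraints of a scanner. Their constants are large, and we make no claim about their numerical performance. For one noise-free pattern that must serve all images, with $K\le N^{1-\gamma}$, a factor $\log^2(K\log N)$ remains between Theorems 4.2 and 4.5.

## Appendix A: Proof of Lemma 3.1

Let $[h]_t$ denote $h$ clipped to $[-t,t]$. For $q\le j\le J$, write

$$h=[h]_{t_j}+a_j+b_j,\qquad a_j=[h]_{1024t_j}-[h]_{t_j},\qquad b_j=h-[h]_{1024t_j}.$$

If $|h(x)|>8t_j$, then $|a_j(x)|>7t_j$. If also $|P_jh(x)|\le3t_j$ and $P_j|b_j|(x)\le t_j$, then $|P_ja_j(x)|\le5t_j$, because $P_j$ is an averaging operator. In that case $|a_j(x)-P_ja_j(x)|>2t_j$. Counting the three kinds of pixels by Markov's inequality and using (7), we obtain

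$$t_j^2\,\#\{|h|>8t_j\}\le\|(|P_jh|-2t_j)_+\|^2+t_j\|b_j\|_1+C\theta\|Da_j\|_1. \tag{15}$$

We sum (15) over $j$. For two adjacent pixels, the increment of $a_j$ is, in absolute value, the length of the part of the interval between the two values of $h$ that lies in $\{y:t_j<|y|\le1024t_j\}$. Each $y$ lies in at most ten of these sets. Hence

$$\sum_j\|Da_j\|_1\le10\|Dh\|_1.$$

Also,

$$\sum_jt_j\|b_j\|_1\le\sum_x|h(x)|\sum_{j:\ t_j<|h(x)|/1024}t_j\le\|h\|^2/512.$$

It remains to compare $\|h\|^2$ with the left side of (15). There are three kinds of pixels.

- Those with $|h|\le8t_q$ contribute at most $64Nt_q^2=64\cdot4^q\theta^2$.
- Those with $|h|>16t_J$ contribute at most $2H(h)$, since $P_J$ is the identity.
- Every other pixel satisfies $8t_j<|h|\le16t_j$ for some $j\in[q,J]$.

Therefore

$$\|h\|^2\le64\cdot4^q\theta^2+2H(h)+256\Big(H(h)+\frac{\|h\|^2}{512}+C\theta\,\mathrm{TV}(h)\Big).$$

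Moving $\|h\|^2/2$ to the left completes the proof. ∎

## Appendix B: Proof of Theorem 3.5

Put $g=D^{(1)}u+\mathrm iD^{(2)}u$, so that $|g(x)|=\|D_xu\|$. A sample of $\hat u$ gives $\hat g$ at the same frequency. We first construct $\tilde g$ such that $\|g-\tilde g\|_1\lesssim V$ with probability at least $4/5$.

*Reducing the dynamic range.* We use [23, Theorem 12.22] in the noise-free case. For a fixed vector and $CK\log N$ independent uniform Fourier samples, it states the following: with probability at least $0.99$, $\ell_1$ minimization has $\ell_2$ error at most a constant times the best $K$-term $\ell_1$ error. This gives $g^\#$ with $\|g-g^\#\|\lesssim V$. We condition on this event.

Let $g_0$ keep the $K$ largest entries of $g^\#$, and let $y=g-g_0$. The $(K+1)$st largest entry of $|g|$ is at most $V$, so that of $|g^\#|$ is $O(V)$. Hence $\|y\|_\infty\le C_3V$ for an absolute constant $C_3\ge1$. Moreover, after $2K$ entries are removed, $y$ has $\ell_1$ norm at most $V$.

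*Recovering $y$.* Let $l_*=\lceil\log_2(C_3K)\rceil$ and $\theta_l=2^{l_*-l}V/K$ for $0\le l\le l_*$. We maintain a set $T$ and a vector $z$ supported on $T$, starting from $T=\emptyset$ and $z=0$. Write $h=y-z$.

A probe now draws $\xi$ uniformly from all frequencies and records $Y=n\hat h(\xi)$. Then $\mathbb E|Y|^2=\|h\|^2$ and $\mathbb E[e(\xi\cdot x/n)Y]=h(x)$. For $l=1,\dots,l_*$, put $\eta=\theta_l/100$ and do the following.

1) Choose a size $s$. The nonadaptive scheme takes $s=C_4K$, with $C_4$ a large absolute constant. The adaptive scheme uses (11) with $M=C_4K$.
2) Form $O(\log N)$ independent averages of $e(\xi\cdot x/n)Y$, each over $s$ probes. Take the medians of their real and imaginary parts. Add to $T$ every pixel at which this estimate has modulus at least $2\theta_l$.
3) Take $24K$ fresh probes. For $x\in T$, add their average of $e(\xi\cdot x/n)Y$ to $z(x)$.

Call level $l$ *good* if $s$ is adequate and all estimates in step 2 have error at most $\theta_l$. If $s$ is adequate, each average has error above $\theta_l/2$ with probability at most $1/16$. So with enough averages, the estimates fail with conditional probability at most $1/(100\,l_*)$.

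Suppose the levels up to $l$ are good. Off $T$ we have $h=y$. Hence $|y|\ge V/K$ on $T$, which gives $|T|\le3K$, and $|y|<3\theta_l$ off $T$. Step 3 leaves an expected squared error on $T$ of at most $|T|\,\|h\|^2/(24K)\le\|h\|^2/8$.

Let $h_l$ be the residual after level $l$, and define

$$a_l=\theta_l^{-2}\sum_{x:\ |y(x)|<3\theta_l}|y(x)|^2,\qquad b_l=\theta_l^{-2}\,\mathbb E\big[\|h_l\|^2\,\mathbf 1_{\text{levels up to }l\text{ are good}}\big].$$

Then $b_0=a_0$ and $b_l\le a_l+b_{l-1}/2$.

Summing a geometric series shows that a pixel $x$ contributes to $\sum_la_l$ at most

$$\min\Big\{12,\ \frac{4K^2|y(x)|^2}{3V^2}\Big\}\le\min\Big\{12,\ \frac{4K|y(x)|}V\Big\}.$$

Hence $\sum_la_l\le28K$ and $\sum_lb_l\le56K$.

By Lemma 3.2 and Markov's inequality, the probability that the earlier levels are good and the size at level $l$ is inadequate is $O(b_{l-1}/(C_4K))$ in both schemes. For large $C_4$, these probabilities sum to at most $0.01$.

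The nonadaptive scheme has used $O(l_*K\log N)=O(K\log^2N)$ samples. The adaptive scheme uses $O(l_*K)$ samples in steps 1 and 3. As long as the earlier levels are good, the expected total cost of step 2 is $O(\log N\sum_lb_l)=O(K\log N)$. Stopping it at $CK\log N$ samples adds at most $0.01$ to the failure probability.

If all levels are good, then

$$\|h_{l_*}\|_1\le\sqrt{3K}\,\|h_{l_*}\|+6V+V.$$

Since $b_{l_*}\le56K$, Markov's inequality bounds the right side by $CV$, except with probability $0.01$. Thus $\tilde g=g_0+z$ has the required property.

*Reduction to Theorem 3.4.* Let the real image $v$ minimize $\|D^{(1)}v+\mathrm iD^{(2)}v-\tilde g\|_1$. Then

$$\mathrm{TV}(u-v)\le2\|g-\tilde g\|_1\le C_5V$$

for an absolute constant $C_5\ge1$. Apply Theorem 3.4 to $u-v$ with fresh samples and with the parameters $C_5V$ and $C_5^2K$. If $C_5^2K>N/K_0$, sample all $N=O(K)$ frequencies instead. Adding $v$ to the output gives an error of at most $V/\sqrt K$ with probability at least $4/5-1/10>2/3$. In the nonadaptive case, no frequency has depended on the data. ∎

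## Appendix C: Proof of Theorem 4.2

We may assume $\sigma=0$. Let $k=\lfloor10^{-6}K\rfloor\ge4$ and $b=\lfloor r^2/k\rfloor$. Fix $k$ disjoint groups of $b$ sites in $\mathbb Z_r^2$, and consider the zero-one arrays with a single one in each group and no other ones.

At most $2^kb^{k/2}$ of these arrays differ from a given one in fewer than $k/2$ groups. A greedy choice therefore gives a set $\mathcal C$ of them with

$$|\mathcal C|\ge b^{k/4},\qquad \|X-X'\|^2\ge k\quad\text{for distinct }X,X'\in\mathcal C.$$

Let $\rho=1/100$ and let $S\ge1$ be an integer. Take independent uniform elements $X_0,\dots,X_{S-1}$ of $\mathcal C$ and an independent standard real Gaussian array $Z$. Put

$$X=\sum_{l=0}^{S-1}\rho^lX_l,\qquad \delta=\frac{\rho^S}{6r^2}.$$

Let $W$ denote the random choices of the scheme, which determine its frequencies. Let $\mathcal Y$ be the samples of $\Phi_r(X+\delta Z)$ at those frequencies. We bound the mutual information

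$$I=I(X_0,\dots,X_{S-1};\mathcal Y\mid W)$$

from both sides.

*Upper bound.* Given $W$, the samples are a real linear function of $X+\delta Z$. By Lemma 4.1, its rank $d$ is at most twice the number of samples in the band $r<|\xi|<3r$. The samples are thus determined by the orthogonal projection of $X+\delta Z$ onto a $d$-dimensional subspace. Since $\|X\|^2\le4k$, the capacity bound for a Gaussian channel gives

$$I\le\mathbb E\Big[\frac d2\Big]\log\Big(1+\frac{4k}{\delta^2}\Big)\le m_r\log\Big(1+\frac{4k}{\delta^2}\Big). \tag{16}$$

*Lower bound.* Fix $l$ and let $\alpha=V/(40k)$. From $\mathcal Y$ and $X_0,\dots,X_{l-1}$, linearity gives the samples of

$$u=\alpha\Phi_r(X_l+E),\qquad E=\sum_{l'>l}\rho^{l'-l}X_{l'}+\rho^{-l}\delta Z,$$

at the same frequencies. Because the scheme is nonadaptive, these are the samples it would have taken from $u$. So its output $\tilde u$ can be computed.

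With probability at least $5/6$, we have $\delta\|Z\|_1\le\rho^S$. Then $\|E\|_1\le0.03k$ and $\|E\|\le0.03\sqrt k$, and Lemma 4.1 gives $\mathrm{TV}(u)\le V$. The image $u$ is independent of $W$. So by (3), with probability at least $\frac56\cdot\frac23>\frac12$,

$$\|\tilde u-\alpha\Phi_rX_l\|\le V/\sqrt K+0.03\,\alpha\sqrt k\le0.07\,\alpha\sqrt k.$$

The images of distinct elements of $\mathcal C$ under $\alpha\Phi_r$ are at least $\alpha\sqrt{k/8}$ apart, so this identifies $X_l$. By Fano's inequality,

$$I(X_l;\mathcal Y\mid W,X_0,\dots,X_{l-1})\ge\tfrac12\log|\mathcal C|-\log2\ge\frac k{16}\log b.$$

The chain rule gives $I\ge(Sk/16)\log b$. Comparing with (16), dividing by $S$ and letting $S\to\infty$, we find

$$2m_r\log100\ge\frac k{16}\log b.$$

This is the first assertion.

Finally, let $r$ run through the powers of four in $[\sqrt K,n/8]$. The corresponding bands are disjoint. The numbers $\log(2r^2/K)$ form a positive arithmetic progression with step $\log16$ and at least $c\log(N/K)$ terms. Summing the bounds on $m_r$ proves the second assertion. ∎

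## References

[1] J. Yang, Y. Zhang, and W. Yin, *A fast TVL1-L2 minimization algorithm for signal reconstruction from partial Fourier data*, Technical report, CAAM, Rice University.

[2] E. Candès, J. Romberg, and T. Tao, *Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information*, IEEE Trans. Inform. Theory, vol. 52, 2006.

[3] M. Lustig, D. Donoho, and J. Pauly, *Sparse MRI: The application of compressed sensing for rapid MR imaging*, Magn. Reson. Med., vol. 58, 2007.

[4] D. Needell and R. Ward, *Stable image reconstruction using total variation minimization*, SIAM J. Imaging Sci., vol. 6, 2013.

[5] F. Krahmer and R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process., vol. 23, 2014.

[6] C. Poon, *On the role of total variation in compressed sensing*, SIAM J. Imaging Sci., vol. 8, 2015.

[7] B. Adcock, N. Dexter, and Q. Xu, *Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging*, SIAM J. Imaging Sci., vol. 14, 2021.

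[8] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, *Breaking the coherence barrier: A new theory for compressed sensing*, Forum Math. Sigma, vol. 5, 2017.

[9] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, *Nearly optimal sparse Fourier transform*, Proc. STOC, 2012.

[10] P. Indyk and M. Kapralov, *Sample-optimal Fourier sampling in any constant dimension*, Proc. FOCS, 2014.

[11] V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, *An adaptive sublinear-time block sparse Fourier transform*, Proc. STOC, 2017.

[12] S. Heinrich, *Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case*, J. Complexity, vol. 81, 2024.

[13] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, *Lower bounds for sparse recovery*, Proc. SODA, 2010.

[14] E. Price and D. P. Woodruff, *(1+ε)-approximate sparse recovery*, Proc. FOCS, 2011.

[15] V. Nakos, Z. Song, and Z. Wang, *(Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless*, Proc. FOCS, 2019.

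[16] A. Cohen, R. DeVore, P. Petrushev, and H. Xu, *Nonlinear approximation and the space BV(ℝ²)*, Amer. J. Math., vol. 121, 1999.

[17] M. Ledoux, *On improved Sobolev embedding theorems*, Math. Res. Lett., vol. 10, 2003.

[18] M. del Álamo, H. Li, and A. Munk, *Frame-constrained total variation regularization for white noise regression*, Ann. Statist., vol. 49, 2021.

[19] C. Stein, *A two-sample test for a linear hypothesis whose power is independent of the variance*, Ann. Math. Statist., vol. 16, 1945.

[20] M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, *Constrained adaptive sensing*, IEEE Trans. Signal Process., vol. 64, 2016.

[21] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani, *Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers*, Proc. NIPS, 2016.

[22] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, *Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs*, Appl. Comput. Harmon. Anal., vol. 53, 2021; arXiv:2005.06994.

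[23] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[24] E. Novak, *On the power of adaption*, J. Complexity, vol. 12, 1996.
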